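# GANs with Local Discriminators: On Hidden Convexity and Spurious Minima of the Subadditivity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-net GAN replaces the global discriminator by one discriminator for each node together with its parents. Subadditivity guarantees that a small value of the resulting objective means a good fit. It does not say whether descent can reach a small value. We ask: when is every local minimum of this objective global? For finite alphabets, we show that the objective has a hidden convexity on a large class of graphs that includes all polytrees. For $\alpha$-divergences, we obtain an exact criterion on every graph whose parent sets are disjoint unions of cliques: two patterns must be absent, and $\alpha\ge 1-1/k$, where $k$ is the largest number of cliques in a parent set. For Jensen-Shannon divergence, we classify all graphs. We also show that localization can create spurious minima in problems where a global discriminator has none.

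## 1 Introduction

Generative Adversarial Networks (GANs) fit a generated distribution $Q$ to a target $P$ by minimizing a divergence that a discriminator estimates (Goodfellow et al., 2014; Nowozin et al., 2016). When the variables follow a known directed acyclic graph (DAG), Ding, Daskalakis and Feizi (2021) propose to minimize a sum of local divergences, one for each node together with its parents. For many divergences, they show that this sum controls the global divergence whenever $P$ and $Q$ are Bayes-nets on the DAG.

An upper bound can have the right global minimizer and still be hard to minimize. Here the conditional distribution of a node affects the discriminators of all its descendants, and each of them sees only a marginal. Two upstream errors may cancel in that marginal, so that correcting either one is penalized. This raises a question: **for which graphs and divergences is the subadditivity bound free of spurious local minima?**

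We study it with optimal discriminators and a generator that ranges over all Bayes-nets on the DAG, which is the class to which subadditivity applies. For arbitrary positive targets, such as smoothed empirical distributions, we prove that

- on DAGs whose parent sets are disjoint unions of cliques, the $\alpha$-divergence objective never has spurious minima if and only if two explicit patterns are absent and $\alpha\ge1-1/k$. This covers all triangle-free DAGs and all DAGs of in-degree at most two;
- on an arbitrary DAG, the Jensen-Shannon objective never has spurious minima if and only if every parent set is a clique.

When the target is itself a Bayes-net on the DAG, a global discriminator never has spurious minima. In contrast, we prove that local discriminators

- can have them for every divergence considered here, already on the four-node diamond;
- can have them for every $\alpha\in[0,1)$ even when both patterns are absent.

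The main tool is a way of interpolating between two Bayes-nets so that every local marginal dominates a power mean of its endpoint values.

## 2 Related Works

Subadditivity on Bayes-nets originates with Daskalakis and Pan (2017). Ding et al. (2021) extend it and apply it to GANs, and Birmpa and Hall (2026) treat interpolative divergences. These results compare values or infima of objectives and do not address local minima. For KL divergence, the objective is a composite marginal likelihood (Varin et al., 2011).

Two special cases of our question are understood. If every parent set is a clique, the model is decomposable and its clique marginals form a convex set (Lauritzen, 1996). For a single divergence from a product of two distributions, Lapidoth and Pfister (2016) prove that Rényi divergence is jointly convex in the factors for $\alpha\ge1/2$, and that this fails below $1/2$. Our use of Hölder's inequality within one parent set, and the diagonal target in Appendix A.4, extend their arguments. The new difficulty is to make the interpolations agree across overlapping neighborhoods.

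Our two patterns come from Derumigny, Horsman and Kurowicka (2025), who use *active cycles* and *interfering v-structures* to decide when a pair-copula Bayes-net can be evaluated without integration. We need only a subclass of the second pattern. Theorem 7 uses label switching, a familiar feature of latent-variable models.

## 3 Notation

Let $G$ be a DAG on nodes $1,\dots,n$, listed in topological order. Node $i$ has a finite nonempty alphabet, parent set $\Pi_i$, and *family* $F_i=\{i\}\cup\Pi_i$. A generator is a list $\theta$ of conditional probability tables, and defines $Q(x)=\prod_i\theta_i(x_i|x_{\Pi_i})$. The generators form a compact product of simplices $\Theta$. A subscript $S$ denotes the marginal on $S$, also for unnormalized measures.

The $f$-divergence is $D_f(P,Q)=\sum_xQ(x)f(P(x)/Q(x))$, with its usual lower semicontinuous extension to zero probabilities. Put $g(r)=rf'(r)-f(r)$, so that
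$$\frac{\partial}{\partial q}\,qf(p/q)=-g(p/q).$$
Throughout, we assume $f\in C^2(0,\infty)$, $f(1)=0$, $f''>0$, and $g(r)\to\infty$ as $r\to\infty$. Then $g$ is strictly increasing. We write $f(0)$ and $g(0)$ for the limits at zero, and $g_0=g-g(0)$ when $g(0)$ is finite.

These assumptions hold for Jensen-Shannon divergence (JS), where $g_0(r)=\frac12\log(1+r)$. They also hold for the $\alpha$-divergences
$$\mathcal H_\alpha(P,Q)=\frac{\sum_xP(x)^\alpha Q(x)^{1-\alpha}-1}{\alpha(\alpha-1)},\qquad\alpha\ge0,$$
where $\mathcal H_1$ is KL and $\mathcal H_0$ is reverse KL. For $\alpha>0$ we have $g_0(r)=r^\alpha/\alpha$. Up to scale, $\mathcal H_{1/2}$ is squared Hellinger distance and $\mathcal H_2$ is $\chi^2$.

Given weights $w_i>0$, the Bayes-net GAN minimizes
$$\mathcal L(\theta)=\sum_{i=1}^nw_i\,D_f(P_{F_i},Q_{F_i}).$$
Ding et al. use unit weights.

**Definition 1 (Benign Divergences).** A finite local minimum of $\mathcal L$ on $\Theta$ is *spurious* if it is not global. We call $D_f$ *benign on $G$* if no choice of alphabets, positive weights and positive target $P$ produces a spurious minimum. We call it *realizably benign* if this holds for all positive targets that are Bayes-nets on $G$.

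**Lemma 1.** *For a positive target, every finite local minimum of $\mathcal L$ has positive tables. The same holds for the global objective $D_f(P,Q)$.*

All proofs are in Appendix A.

## 4 Hidden Convexity on Bayes-nets

**Definition 2 (Clustered and Tame DAGs).** A DAG is *clustered* if each $\Pi_i$ induces a disjoint union of cliques, with no edges between them. These cliques are the *clusters* of $\Pi_i$. Let $k(G)$ be the largest number of clusters in a parent set, or $1$ if $G$ has no edges. A clustered DAG is *perfect* if $k(G)=1$. It is *tame* if it contains neither of the following:

1. An *active cycle*: a chordless cycle of length at least four, with exactly one node at which two arrowheads of the cycle meet.
2. A *split collider*: a node $y$ with non-adjacent parents $a,b$, and nodes $c,d$ with $\Pi_c\cap\{a,b,y\}=\{a,y\}$ and $\Pi_d\cap\{a,b,y\}=\{b,y\}$.

Perfect DAGs are tame. So are polytrees and, more generally, DAGs with at most one directed path between any two nodes.

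Even on a polytree, the attainable family marginals need not form a convex set, because mixing destroys the independence of parents. Convexity returns if we take $k$-th roots and ask only for a lower bound.

**Theorem 2.** *Let $G$ be tame and $k=k(G)$. For positive generators $\theta^0,\theta^1$ and $t\in(0,1)$, there is a generator $\theta^t$ whose distribution satisfies*
$$(Q^t_{F_i})^{1/k}\ \ge\ (1-t)(Q^0_{F_i})^{1/k}+t(Q^1_{F_i})^{1/k}\tag{1}$$
*pointwise for every $i$. Moreover, $\theta^t=\theta^0+O(t)$ as $t\downarrow0$.*

The power mean in (1) leaves some probability mass unassigned. The proof uses that mass to keep each node's parent clusters independent, while passing an ordinary mixture on to its children.

**Theorem 3.** *Let $G$ be tame and $k=k(G)$. Suppose that $k=1$, or that $g(0)$ is finite and $g_0(r)/r^{1-1/k}$ is nondecreasing. Then, for every positive target,*
$$\mathcal L(\theta^t)\le(1-t)\mathcal L(\theta^0)+t\mathcal L(\theta^1).\tag{2}$$
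*Consequently, $D_f$ is benign on $G$, and every positive stationary point is a global minimum.*

In particular, KL and $\chi^2$ are benign on every tame DAG, whatever its depth or in-degree.

## 5 Characterization of Benign Divergences

For $\alpha$-divergences on clustered DAGs, both the graph condition and the exponent in Theorem 3 are necessary.

**Theorem 4.** *Let $G$ be clustered and $\alpha\ge0$. Then $\mathcal H_\alpha$ is benign on $G$ if and only if $G$ is tame and*
$$\alpha\ge1-1/k(G).$$

Thus squared Hellinger distance is benign on a polytree exactly when its in-degree is at most two. For JS and for $\alpha<1/2$, no restriction on the graph is needed.

**Theorem 5.** *Let $G$ be any DAG, and let $D_f$ be JS or $\mathcal H_\alpha$ with $0\le\alpha<1/2$. Then $D_f$ is benign on $G$ if and only if $G$ is perfect.*

JS and squared Hellinger distance agree within a factor $\ln2$, and Ding et al. derive the linear subadditivity of the first from the subadditivity of the second. Their landscapes nevertheless differ as soon as a polytree has a node with two parents and none with more.

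## 6 Realizable Targets

In this section, $P$ is a positive Bayes-net on $G$. Any spurious minimum is then caused by localization, as the following baseline shows.

**Theorem 6.** *On any DAG, the only finite local minimum of the global objective $D_f(P,Q)$ is $Q=P$.*

**Theorem 7.** *If $G$ contains an active cycle, no $D_f$ is realizably benign on $G$.*

**Example 1.** Let $h$ be a fair bit, and let $a,b$ be copies of $h$, flipped independently with probability $0.1$. Give $a,b$ sixteen common children with arbitrary positive tables. The unit-weight KL objective on these 19 nodes has a spurious minimum (Appendix A.6).

Even for realizable targets, KL is the exact threshold for the class of tame DAGs.

**Theorem 8.** *For every $\alpha\in[0,1)$, there are a tame triangle-free DAG and a positive Bayes-net target on it for which the unit-weight $\mathcal H_\alpha$ objective has a spurious minimum.*

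Realizability does help the original GAN loss when $k$ is small.

**Theorem 9.** *JS is realizably benign on every tame DAG with $k(G)\le2$.*

## 7 GANs with Local Discriminators

The three DAGs in the experiments of Ding et al. fall into three different regimes.

| DAG | Structure | KL, $\chi^2$, Hellinger | JS | Reverse KL |
|---|---|---|---|---|
| Ball throwing | perfect | benign | benign | benign |
| EARTHQUAKE | tame, $k=2$ | benign | only realizably benign | not benign |
| CHILD | has an active cycle | not benign | not benign | not benign |

One active cycle in CHILD passes through Disease, DuctFlow, HypDistrib and CardiacMixing. The negative entries are worst-case statements over alphabets, weights and targets. They make no claim about the published tables or about neural parametrizations.

There is also a simple remedy on any DAG: update each table using only the gradient of its own discriminator's term. That gradient is $-w_iQ_{\Pi_i}\,g(P_{F_i}/Q_{F_i})$. At a positive generator, it is constant in $x_i$ exactly when $\theta_i=P_{X_i|X_{\Pi_i}}$. The conditionals of $P$ are therefore the only positive rest point of this update.

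Two cases remain open. We do not classify non-clustered DAGs for $\alpha\ge1/2$, and we do not know whether Theorem 9 extends to $k\ge3$.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Suppose the objective is finite at $\theta$, and let $i$ be the first node with a zero entry $\theta_i(v|\pi)=0$. Earlier tables are positive, so $Q_{\Pi_i}(\pi)>0$. Mix the row $\theta_i(\cdot|\pi)$ with the point mass at $v$, giving the latter weight $t$. Every marginal probability is affine in $t$.

A summand $qf(p/q)$ with $q>0$ changes by $O(t)$. A probability that was zero becomes $\kappa t$ with $\kappa\ge0$, and its summand changes by $-\int_0^{\kappa t}g(p/q)\,dq$. If $\kappa>0$, this change divided by $t$ tends to $-\infty$. At least one summand has $\kappa>0$, so the objective decreases for all small $t$. ∎

### A.2 Proof of Theorem 2

We first establish two facts about a tame DAG. Each node counts as its own ancestor.

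**(a) The clusters of a parent set are mutually independent under every Bayes-net on $G$.** It suffices to show that their ancestor sets are disjoint. Otherwise, some path without colliders joins two different clusters of some $\Pi_c$. Choose a shortest such path.

It has at least two edges, since different clusters are non-adjacent. Its nodes are ancestors of its endpoints, so it contains neither $c$ nor a child of $c$. No interior node lies in $\Pi_c$, since a subpath would then be a shorter choice.

Suppose the path has a chord $u\to v$. Shortcutting along the chord creates no collider at $u$. It creates one at $v$ only if the path edge on the far side of $v$ points into $v$. In that case the original path is directed from $v$ to $u$, contradicting acyclicity. So the shortcut contradicts minimality. The path is therefore chordless and forms an active cycle with $c$, which is excluded.

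**(b) The parents of $y$ that share a child with $y$ lie in one cluster.** Suppose $a,b$ lie in different clusters of $\Pi_y$, with $\{a,y\}\subseteq\Pi_c$ and $\{b,y\}\subseteq\Pi_d$. A disjoint union of cliques cannot contain the induced path $a-y-b$. Hence $b\notin\Pi_c$ and $a\notin\Pi_d$, which gives a split collider.

Denote the cluster in (b) by $C_y$, taking $C_y=\varnothing$ if no parent shares a child with $y$. Put $B_y=C_y\cup\{y\}$.

**Lemma 10 (Completion).** *Let $G$ be tame and let $\mu$ be any positive joint distribution. Put $\nu_i=\prod_K\mu_K$, where $K$ ranges over the clusters of $\Pi_i$. Suppose that nonnegative functions $\gamma_i(x_{F_i})$ satisfy*
$$\gamma_i\le\mu_{F_i},\qquad(\gamma_i)_{\Pi_i}\le\nu_i.\tag{3}$$
*Then some Bayes-net $R$ on $G$ has $R_{F_i}\ge\gamma_i$ for every $i$.*

*Proof.* We construct the tables in topological order, maintaining $R_{B_i}=\mu_{B_i}$.

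Let $K$ be a cluster of $\Pi_i$, with last node $j$. The other nodes of $K$ are parents of $j$ and share the child $i$ with it. Thus $K\subseteq B_j$, and $R_K=\mu_K$ by induction. By (a), $R_{\Pi_i}=\nu_i$.

By (3), the residuals
$$\rho=\nu_i-(\gamma_i)_{\Pi_i},\qquad\sigma=\mu_{B_i}-(\gamma_i)_{B_i}$$
are nonnegative. On $\Pi_i\cap B_i=C_i$, both have the marginal $\tau=\mu_{C_i}-(\gamma_i)_{C_i}$. Define
$$T(x_{F_i})=\gamma_i(x_{F_i})+\frac{\rho(x_{\Pi_i})\,\sigma(x_{B_i})}{\tau(x_{C_i})},$$
reading the fraction as zero where $\tau=0$. Then $T\ge\gamma_i$, $T_{\Pi_i}=\nu_i$ and $T_{B_i}=\mu_{B_i}$. Taking $T/\nu_i$ as the table of node $i$ gives $R_{F_i}=T$ and completes the induction. ∎

*Proof of Theorem 2.* The power mean $M(p,q)=((1-t)p^{1/k}+tq^{1/k})^k$ is at most $(1-t)p+tq$. It is concave and homogeneous of degree one, hence superadditive. Set
$$\mu=(1-t)Q^0+tQ^1,\qquad\gamma_i=M(Q^0_{F_i},Q^1_{F_i}).$$
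The first condition in (3) is immediate. For the second, superadditivity and (a) give
$$(\gamma_i)_{\Pi_i}\le M\Big(\prod_KQ^0_K,\prod_KQ^1_K\Big)\le\prod_K\big((1-t)Q^0_K+tQ^1_K\big)=\nu_i.$$
The last inequality is Hölder's, after padding each product to $k$ factors with ones. Lemma 10 now gives (1).

Finally, $\gamma_i=Q^0_{F_i}+O(t)$. The nonnegative function $Q^t_{F_i}-\gamma_i$ therefore has total mass $O(t)$, so $Q^t_{F_i}=Q^0_{F_i}+O(t)$. Since $Q^0$ is positive, the tables also differ by $O(t)$. ∎

### A.3 Proof of Theorem 3

If $k=1$, both sides of (1) are probability distributions and must be equal. Then (2) follows from the convexity of $D_f$.

Otherwise, put $c(p,q)=qf(p/q)+g(0)q$. Then
$$D_f(P,Q)=\sum_xc(P(x),Q(x))-g(0),\qquad\partial_qc(p,q)=-g_0(p/q)\le0.\tag{4}$$
With $r=p/s^k$,
$$\frac{d}{ds}c(p,s^k)=-k\,p^{1-1/k}\,\frac{g_0(r)}{r^{1-1/k}}.$$
Since $r$ decreases with $s$, the map $s\mapsto c(p,s^k)$ is convex and nonincreasing. Applying it to (1) and summing gives (2).

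If $\theta^0$ is positive and stationary, then $\mathcal L(\theta^t)=\mathcal L(\theta^0)+o(t)$. By (2), $\mathcal L(\theta^0)\le\mathcal L(\theta^1)$ for every positive $\theta^1$. This extends to all of $\Theta$, because $\mathcal L$ is continuous into $[0,\infty]$. By Lemma 1, every finite local minimum is positive and stationary. ∎

### A.4 Proofs of Theorems 4 and 5

In counterexamples it is convenient to allow zeros in the target and in the weights, omitting terms of weight zero. A *trap* is a relatively open set $O\subseteq\Theta$ for which there are test points $\theta'\in O$ and $\theta''\in\Theta$ with
$$\mathcal L(\theta')<\min_{\partial O}\mathcal L,\qquad\mathcal L(\theta'')<\min_{\overline O}\mathcal L.\tag{5}$$

**Lemma 11.** *Every trap contains a spurious minimum. Suppose also that $f(0)<\infty$, or that $D_f=\mathcal H_0$ and both test distributions are absolutely continuous with respect to $P$. Then $O$ remains a trap for all sufficiently close targets and weights.*

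*Proof.* By lower semicontinuity, $\mathcal L$ attains its minimum on $\overline O$. By (5), the minimizer lies in $O$ and is not global.

If $f(0)<\infty$, then $\mathcal L$ is continuous into $[0,\infty]$, so we may take both test points positive. Under either hypothesis, the two test values are then continuous in the target and weights. The two minima in (5) are lower semicontinuous in the target and weights, by joint lower semicontinuity and compactness. Hence both strict inequalities persist. ∎

Thus we may always perturb to positive weights and a positive target. If the target is a Bayes-net, we perturb its tables. In each construction below, unspecified nodes have one-letter alphabets and unspecified weights are zero.

**Construction 1: independent parents.** Suppose $c$ has $k\ge2$ pairwise non-adjacent parents, and $D_f$ is JS or $\mathcal H_\alpha$ with $\alpha<1-1/k$. Make these parents binary, so that $Q$ is a product of $k$ bits, and set $w_c=1$. Let $P(\mathbf 1)=2/3$ and $P(\mathbf 0)=1/3$.

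Put $\lambda_1=Q(\mathbf 1)^{1/k}$ and $\lambda_0=Q(\mathbf 0)^{1/k}$. By the AM-GM inequality, $\lambda_0+\lambda_1\le1$. Let $\theta'$ and $\theta''$ generate the point masses at $\mathbf 0$ and $\mathbf 1$, respectively.

Except for $\alpha=0$, the objective is a decreasing affine function of
$$\Psi=\psi(2/3,\lambda_1^k)+\psi(1/3,\lambda_0^k).$$
Here $\psi(p,q)=p^\alpha q^{1-\alpha}$ for $\mathcal H_\alpha$, and $\psi(p,q)=p\log(1+q/p)+q\log(1+p/q)$ for JS. In both cases $\psi$ has positive partial derivatives, and $\psi(2/3,\lambda^k)=o(\lambda)$ as $\lambda\downarrow0$. Hence there is $\eta\in(0,1)$ such that, for $0<\lambda_1\le\eta$,
$$\Psi\le\psi(2/3,\lambda_1^k)+\psi(1/3,(1-\lambda_1)^k)<\psi(1/3,1)<\psi(2/3,1).$$
The last two quantities are the values of $\Psi$ at $\theta'$ and $\theta''$. At $\lambda_1=0$ we have $\Psi\le\psi(1/3,1)$. So $\{\lambda_1<\eta\}$ is a trap.

For $\alpha=0$, the two point masses are the only product distributions of finite loss. Their losses are $\log3$ and $\log(3/2)$, so $\{\lambda_1<1/2\}$ is a trap.

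**Construction 2: a split collider.** Let $\alpha>0$. Make $a,b,y$ binary and set $w_c=w_d=1$. Under $P$, the three bits all equal $1$ with probability $p$, and otherwise all equal $0$. For $v\in\{0,1\}$, put
$$u_v=\tfrac12\big[Q(X_a=X_y=v)+Q(X_b=X_y=v)\big].$$
Let $\varphi(q)=q^{1-\alpha}/(\alpha(\alpha-1))$, or $-\log q$ if $\alpha=1$. This function is convex and has negative derivative. With an additive constant depending only on $p$ and $\alpha$,
$$\mathcal L\ge\Lambda(u_0,u_1):=\text{const}+2(1-p)^\alpha\varphi(u_0)+2p^\alpha\varphi(u_1).$$
Equality holds when the two probabilities defining each $u_v$ agree.

Let $s$ be the average of $Q(X_a=1)$ and $Q(X_b=1)$. Then $u_1\le s\le1-u_0$. Since $X_a$ and $X_b$ are independent,
$$u_0+u_1\le\tfrac12\big(1+Q(X_a=X_b)\big)\le1-s+s^2.$$
The right side is convex in $s$, so on $[u_1,1-u_0]$ it is largest at an endpoint. This gives
$$u_0\le(1-u_1)^2\quad\text{or}\quad u_1\le(1-u_0)^2.\tag{6}$$
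Equivalently, $(u_0,u_1)$ is dominated by $(r^2,1-r)$ or by $(1-r,r^2)$ for some $r\in[0,1]$. All these pairs are attained with $\mathcal L=\Lambda$. For the first, let $X_a,X_b$ each equal $0$ with probability $r$, and let $X_y$ be their OR. For the second, flip all three bits.

Let $O=\{u_0>u_1\}$, $r_*=(\sqrt5-1)/2$, and $u_*=r_*^2=1-r_*$. On $\partial O$, (6) gives $u_0=u_1\le u_*$, so $\mathcal L\ge\Lambda(u_*,u_*)$. For $p=1/2$,
$$\frac d{dr}\Lambda(r^2,1-r)\Big|_{r=r_*}=2^{1-\alpha}\varphi'(u_*)(2r_*-1)<0.$$
Thus some $r>r_*$ gives a point $\theta'\in O$ with loss below $\Lambda(u_*,u_*)$. Fix $p>1/2$ close enough to $1/2$ that this still holds.

A minimizer over $\overline O$ now has finite loss and $u_0>u_1$. At that point,
$$\Lambda(u_0,u_1)-\Lambda(u_1,u_0)=2\big(p^\alpha-(1-p)^\alpha\big)\big(\varphi(u_1)-\varphi(u_0)\big)>0.$$
The swapped pair also satisfies (6), so some generator $\theta''$ has loss at most $\Lambda(u_1,u_0)$. Hence $O$ is a trap.

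*Proof of Theorem 4.* Sufficiency is Theorem 3. If $\alpha<1-1/k(G)$, choose a node with $k(G)$ clusters and apply Construction 1 to one parent from each. Active cycles are handled by Theorem 7, proved in A.6. If $G$ has a split collider, use Construction 2 for $\alpha>0$ and Construction 1 for $\alpha=0$. ∎

*Proof of Theorem 5.* Perfect DAGs are covered by Theorem 3. Every other DAG has a node with two non-adjacent parents, so Construction 1 applies with $k=2$. ∎

### A.5 Proof of Theorem 6

By Lemma 1, a finite local minimum $\theta$ is positive. Suppose $i$ is the last node whose table differs from that of $P$. Then $P/Q=\ell(x_{<i})\,r(x_i|x_{\Pi_i})$, where $\ell$ is the likelihood ratio of the earlier nodes and $r$ is the ratio of the $i$-th tables. Summing out the later nodes gives
$$\frac{\partial D_f(P,Q)}{\partial\theta_i(v|\pi)}=-\sum_{x_{<i}:\,x_{\Pi_i}=\pi}Q(x_{<i})\,g\big(\ell(x_{<i})\,r(v|\pi)\big).$$
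At a local minimum, this does not depend on $v$. Since $g$ is strictly increasing, $r(\cdot|\pi)$ is constant, and normalization forces it to equal $1$. This holds for every $\pi$, a contradiction. ∎

### A.6 Proof of Theorem 7

Write the active cycle as $c,v_0,\dots,v_m$, with arrowheads meeting at $c$ and $m\ge2$. Make the $v_j$ binary. They form an induced path with a single source $h$, and the discriminator of $c$ sees exactly its two endpoints.

For each edge $e=(u\to v)$ of the path, put $\Delta_e=\theta_v(1|1)-\theta_v(1|0)$. Conditioning on $X_h$ gives
$$\operatorname{Cov}_Q(X_{v_0},X_{v_m})=\operatorname{Var}_Q(X_h)\prod_e\Delta_e.$$
Let $P$ be any positive Bayes-net with all $\Delta_e>0$. Let $e_0$ be the edge between $v_0$ and $v_1$, and set $O=\{\Delta_{e_0}<0\}$.

Exchanging the two labels of $v_1$ in $P$ gives a generator $\theta'\in O$ with the correct marginal on $F_c$. Its loss is finite and does not depend on $w_c$. On $\partial O$, the endpoints are independent under $Q$ but not under $P$. By compactness, $D_f(P_{F_c},Q_{F_c})\ge\eta$ there, for some $\eta>0$.

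Fix any positive weights on the other nodes, and take $w_c>\mathcal L(\theta')/\eta$. The loss vanishes only at the tables of $P$, which lie outside $\overline O$ and serve as $\theta''$. Hence $O$ is a trap. ∎

In Example 1, exchanging the labels of $h$ costs $1.6\ln9<3.52$. On $\partial O$, data processing shows that each child contributes at least the mutual information $I_P(X_a;X_b)>0.221$. Since $16\cdot0.221>3.52$, the same argument applies.

### A.7 Proof of Theorem 8

Start with $k$ binary roots, a binary common child $y$, and a one-letter child $z$ of $y$. Write $s_j=Q(X_j=1)$ for the roots, and $J=\mathcal H_\alpha(P_{F_y},Q_{F_y})$. The term of $z$ is $\mathcal H_\alpha(P_y,Q_y)$.

We first find a Bayes-net $P$, an open set $O$ defined by the roots alone, and a point $\theta'\in O$ with three properties:

1. At $\theta'$, we have $Q_y=P_y$ and $J<\infty$.
2. On $\partial O\cap\{Q_y=P_y\}$, we have $J>J(\theta')$.
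3. No point of $\overline O$ has the root distribution of $P$.

**Case $\alpha=0$.** Take $k=2$ and $P(X_j=1)=2/3$, and let $X_y$ be the XOR of the roots. Let $O=\{s_1<1/2\}$, and let $\theta'$ use XOR with $s_1=s_2=1/3$. Properties 1 and 3 are immediate, and the distribution of $\theta'$ has the same support as $P$. On $\partial O$, finiteness of $J$ forces $X_y$ to be the XOR almost surely. Then $Q_y(1)=1/2\ne4/9=P_y(1)$, which gives property 2.

**Case $0<\alpha<1$.** Put $\beta=1-\alpha$ and fix an integer $m$ with $(m+1)\beta^2\ge2$. Under $P$, the roots are fair bits, and $X_y=1$ exactly when their sum $S$ lies in $[1,m]$. Put
$$\varepsilon=2^{-k},\qquad\eta=P_y(1)\le k^m\varepsilon,\qquad\sigma=\varepsilon^{\beta/2},\qquad O=\Big\{\sum_js_j<\sigma\Big\}.$$
We have $J=(1-A)/(\alpha\beta)$, where $A=\sum P^\alpha Q^\beta$. Let $\theta'$ set every root to zero and draw $X_y$ from $P_y$. Then
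$$A(\theta')=\varepsilon^\alpha(1-\eta)^\beta\ge\varepsilon^\alpha-\eta.$$

On $\partial O\cap\{Q_y=P_y\}$, split the support of $P$ into three parts.

- The part $S=0$ contributes at most $\varepsilon^\alpha e^{-\beta\sigma}\le\varepsilon^\alpha(1-\beta\sigma/2)$ to $A$.
- The part $X_y=1$ contributes at most $\eta^\alpha\eta^\beta=\eta$, by Hölder's inequality.
- The part $S>m$ contributes at most $Q(S>m)^\beta\le\sigma^{(m+1)\beta}\le\varepsilon$, by Hölder's inequality and a union bound.

Therefore
$$A(\theta')-A\ge\tfrac\beta2\,\varepsilon^{1-\beta/2}-(2k^m+1)\varepsilon,$$
which is positive for large $k$. This proves property 2. Property 1 holds by construction, and property 3 holds because $\sigma<k/2$.

**Obtaining a trap.** In both cases, $\mathcal H_\alpha(P_y,Q_y)$ is bounded away from zero on the compact set $\partial O\cap\{J\le J(\theta')\}$. So for $w_y=1$ and a sufficiently large integer $w_z=M$, the first inequality in (5) holds. The second holds by property 3, taking the tables of $P$ as $\theta''$. By Lemma 11, $O$ remains a trap after we make the tables of $P$ positive and give each root weight $1/N$, for a large integer $N$.

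**Passing to unit weights.** Keep the roots, take $N$ copies of $y$ with the same target table, and give each copy $M$ one-letter children of its own. This DAG has at most one directed path between any two nodes, so it is tame and triangle-free. Its unit-weight objective is the sum of $N$ copies of the weighted objective, sharing their root tables. Since $O$ depends only on the roots, both inequalities in (5) carry over. ∎

### A.8 Proof of Theorem 9

By Lemma 1, it suffices to decrease $\mathcal L$ near any positive $\theta$ with $Q\ne P$. All expectations below are under $Q$.

**The perturbation.** Fix a node $i$. Let $\ell_1,\ell_2$ be the likelihood ratios $P_K/Q_K$ of its two clusters, using the constant $1$ for a missing cluster. Put
$$u_j=\ell_j-1,\qquad L=\ell_1\ell_2,\qquad\ell=P_{F_i}/Q_{F_i},\qquad W=\ell-1-(u_1u_2)^+.$$
By fact (a) in A.2, $u_1$ and $u_2$ are independent with mean zero, and $\mathbb E[\ell\mid X_{\Pi_i}]=L$. Hence
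$$V:=\mathbb E[W\mid X_{\Pi_i}]=u_1+u_2+\min(u_1u_2,0)=\min(u_1+u_2,\,L-1).$$

Take $\mu=(1-t)Q+tP$ and $\gamma_i=Q_{F_i}(1+tW)$, which is positive for small $t$. Both conditions in (3) hold, because $W\le\ell-1$ and $1+tV\le(1+tu_1)(1+tu_2)$. As in A.2, Lemma 10 gives a generator $\theta^t=\theta+O(t)$ whose family marginals dominate the $\gamma_i$. By (4),
$$\mathcal L(\theta^t)\le\mathcal L(\theta)-t\sum_iw_i\,\mathbb E[g_0(\ell)W]+o(t),\tag{7}$$
where $\ell$ and $W$ in each summand are those of node $i$.

**The sign of the derivative.** For JS, $g_0$ is concave and $(r-1)g_0(r)$ is strictly convex. Conditional Jensen's inequality gives
$$\mathbb E[g_0(\ell)W]\ge\mathbb E[g_0(L)V],$$
strictly if the $i$-th tables of $P$ and $Q$ differ. It remains to show that $\mathbb E[g_0(L)V]\ge0$.

Write $u^-=\max(-u,0)$. Independence and zero means give $\mathbb EV=-\mathbb E(u_1u_2)^+=-2\,\mathbb E[u_1^-u_2^-]$. It therefore suffices to prove the pointwise bound
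$$(g_0(L)-g_0(1))\,V\ge2g_0(1)\,u_1^-u_2^-.\tag{8}$$
Since $\log L\le V\le L-1$, the left side is always nonnegative. We may thus assume $u_1,u_2<0$, in which case $V=u_1+u_2$ and $L<1$.

The function $\log(1+r)/\sqrt r$ increases on $(0,1]$, because $2r/(1+r)\ge r\ge\log(1+r)$ there. Together with the AM-GM inequality, this gives
$$g_0(L)\le g_0(1)\sqrt L\le g_0(1)(1+V/2).$$
As $V<0$, the left side of (8) is at least $g_0(1)V^2/2\ge2g_0(1)u_1u_2$. This proves (8).

Every summand in (7) is nonnegative, and at least one is positive. Hence $\theta$ is not a local minimum. ∎
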